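# Online Learning of Submodular Assignments from Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Can we learn which page to show when users never report a number, and only say which of two pages they prefer? How much is lost when every user has a different utility function, on a scale of her own? We answer these questions for assignments of items to positions, with an arbitrary sequence of monotone submodular users. Against every fixed assignment, one efficient algorithm gives the average user a $1-1/e-\varepsilon$ fraction of her utility for that assignment, up to the value of a constant number of items. The same algorithm achieves $2^{-\ln 2}-\varepsilon$ for the geometric mean of these fractions and $1/2-\varepsilon$ for the harmonic mean. It compares only feasible assignments, and we prove that all three constants are optimal. If answers follow the Bradley–Terry model and single items are small relative to the noise, one comparison per user suffices, with an additive loss proportional to the noise level.

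## 1 Introduction

A search engine fills $K$ positions on a page for each arriving user. Golovin, Krause and Streeter [7] modeled the user's utility as a monotone submodular function of the assignment of items to positions. They showed how to learn online, evaluating only feasible assignments, and earn the optimal $1-1/e$ fraction of the best fixed assignment's reward.

Their algorithm averages numerical rewards over users, so it needs utilities to be observable and measured in a common unit. Often we can only observe that a user prefers one page to another. A recent paper [13] shows that comparisons suffice for a $(1-1/e-\varepsilon)$-approximation when there is a *single* function, optimized offline, and infeasible sets may be compared. With a stream of different users, the learner must also trade one user against another, and comparisons do not reveal how strongly either of them cares.

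We determine the best guarantee in this setting. Fix any competing assignment $O$, and give each user the ratio between her utility for the page she received and her utility for $O$. We find the optimal guarantee for every power mean of these ratios from the harmonic to the arithmetic. The answer depends on whether ratios are capped at 1, which prevents one user's surplus from offsetting another's loss.

| Mean of the ratios | Comparisons (capped or not) | Values (capped) | Values (uncapped) |
|---|---|---|---|
| Arithmetic | $1-1/e$ | $1-1/e$ | $1-1/e$ |
| Geometric | $2^{-\ln 2}\approx 0.6185$ | $2^{-\ln 2}$ | $1-1/e$ |
| Harmonic | $1/2$ | $1/2$ | $1-1/e$ |

The entries allow a small additive slack, defined in §2. We show there that the slack cannot be dropped.

The contributions are: (*i*) two procedures that extract a scale-free gradient from a user, one from exact comparisons and one from a single noisy duel, (*ii*) an online algorithm, ORDINALLEARN, that attains the whole first column at once, and (*iii*) matching exponential query lower bounds.

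## 2 The ordinal assignment learning problem

As in [7], the disjoint nonempty sets $P_1,\dots,P_K$ contain the items available for the $K$ positions. Their union is $\mathcal V$, and $n=|\mathcal V|$. An *assignment* is a set with at most one item from each $P_k$. We write $S^{-k}=S\setminus P_k$, and $S\oplus e=S^{-k}+e$ for $e\in P_k$. For a vector $g$, we write $g(S)=\sum_{e\in S}g_e$.

A *user* is a monotone submodular function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Let $f(A\mid S)=f(A\cup S)-f(S)$ and $\mu=\max_e f(\{e\})$. Given an accuracy $\varepsilon\in(0,1)$, our algorithms use the parameters
$$m=\lceil 13/\varepsilon\rceil,\qquad \delta=1/m,\qquad \kappa=3m^4 .$$
Running times count arithmetic operations at unit cost.

**The Online Problem.** An arbitrary sequence of users $f_1,\dots,f_T$ is fixed in advance. On round $t$ we show an assignment $S_t$, and may then question the user. There are two feedback models.

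* *Exact comparisons.* We may ask polynomially many times for the sign of $f_t(A)-f_t(B)$, where $A$ and $B$ are assignments. In this model, put $\nu_t=\mu_t$.
* *One noisy duel.* We may present one pair of assignments. The user picks $A$ over $B$ with the Bradley–Terry probability $1/(1+e^{-(f_t(A)-f_t(B))/\sigma_t})$. The noise level $\sigma_t>0$ is unknown and satisfies $\sigma_t\ge m\mu_t$. In this model, put $\nu_t=\sigma_t$.

**The Benchmark.** The *satisfaction* of user $t$ relative to an assignment $O$ is
$$\rho_t=\min\Big\{1,\ \frac{f_t(S_t)+\kappa\nu_t}{f_t(O)}\Big\},$$
where a fraction with denominator zero is $+\infty$. For $q\in[-1,1]$, let $M_q(\rho)=(\mathbb E\rho_t^{\,q})^{1/q}$, with $M_0(\rho)=\exp\mathbb E\ln\rho_t$. The expectation is over a uniform round $t$ and all randomness in the interaction.

Define $d_q(u)=\int_u^1v^{q-1}\,dv$. This function is convex and strictly decreasing, and $d_q(M_q(\rho))=\mathbb E\,d_q(\rho_t)$. The optimal constant will be the number $\alpha_q$ given by
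$$d_q(\alpha_q)=\sup_{0<\theta\le1}\ \theta\, d_q(1-e^{-\theta}).\tag{2.1}$$
Lemma 7 shows that $\alpha_1=1-1/e$, $\alpha_0=2^{-\ln2}$ and $\alpha_{-1}=1/2$. These constants cannot be exceeded.

**Theorem 1.** *Fix $q\in[-1,1]$ and $\varepsilon>0$, take $\nu_t=\mu_t$, and let $\kappa$ be any nonnegative constant. There is $c>0$ such that the following hold for infinitely many $K$, with $n=O(K)$, and for every $T$.*

*(a) For every algorithm making at most $e^{cK}$ value queries, some sequence of users and some $O$ give $M_q(\rho)\le\alpha_q+\varepsilon$.*

*(b) For every algorithm making at most $e^{cK}$ exact comparisons, the same holds even if the cap at 1 is removed from $\rho_t$.*

*Both statements allow queries on infeasible sets.*

The proof is in Appendix A. Value queries can simulate duels with $\sigma_t=m\mu_t$, so part (a) applies to both feedback models.

**Why this benchmark.** Total utility cannot be approximated from exact comparisons. Let items come in $J$ colors, and let each user count the items of one random color. Now multiply the utilities of the users of one hidden color by a huge constant. No answer changes, and the learner earns about $1/J$ of the optimum.

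The slack cannot be dropped either. Let $K=1$, and let each user rank the $n$ items by a random cyclic shift. Choose $O$ uniformly, and give value about 1 to the items ranked at or above it and about 0 to the others. The answers are independent of $O$. So with $\kappa=0$, no algorithm guarantees an arithmetic mean above $\frac12+\frac1{2n}$.

## 3 Eliciting a gradient from one user

### 3.1 Thinned assignments

The learner keeps a distribution over the items of each position. Its state lies in
$$\mathcal X=\Big\{x:\ x_e\ge\delta/n\text{ for all }e,\quad \sum_{e\in P_k}x_e=1\text{ for all }k\Big\}.$$
Fix $x\in\mathcal X$ and a user $f$. For $z\in[0,1]$, let $R_z$ be the random assignment in which each position $k$ independently receives $e\in P_k$ with probability $zx_e$, and is otherwise empty. Put $H(z)=\mathbb Ef(R_z)$ and $F=H(1)$. For any function $u$ on assignments, multilinearity gives
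$$\frac{d}{dz}\mathbb E\,u(R_z)=\sum_k\sum_{e\in P_k}x_e\,\mathbb E\big[u(R_z^{-k}+e)-u(R_z^{-k})\big].\tag{3.1}$$

The idea is to measure an item's worth in units of the density $z$, which are common to all users. At density $z$, the items of $O$ have total expected marginal value at least $f(O)-H(z)$, while extra density is worth $H'(z)$ per unit. If $F<f(O)$, the Cauchy–Schwarz inequality gives
$$\int_0^1\frac{f(O)-H(z)}{H'(z)}\,dz\ \ge\ \Big(\int_0^1\frac{H'(z)}{f(O)-H(z)}\,dz\Big)^{-1}=\varphi\Big(\frac F{f(O)}\Big),$$
where
$$\varphi(r)=\frac1{\ln\frac1{1-r}}\quad(0<r<1),\qquad \varphi(r)=0\quad(r\ge1).$$
So a badly served user assigns $O$ a large worth, whatever her scale. The next theorem obtains such a vector of worths from comparisons.

**Theorem 2.** *In either feedback model, a polynomial-time procedure outputs a random vector $\hat g$ with $\|\hat g\|_2\le mn$, for which there is a nonrandom vector $g\ge0$ such that:*

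*(i) $\mathbb E\langle\hat g,y-x\rangle=\langle g,y-x\rangle$ for all $y\in\mathcal X$;*

*(ii) $\langle g,x\rangle\le1$;*

*(iii) every assignment $O$ satisfies $g(O)\ge(1-7\delta)\varphi(r)$, where $r=\dfrac{F+\kappa\nu}{(1-3\delta)f(O)}$.*

We prove this for duels in §3.2 and for exact comparisons in §3.3. Part (iii) is trivial when $r\ge1$. So fix $O$ with $r<1$, and put
$$a=(1-\delta)f(O)-\kappa\mu .$$
Then $F<a\le f(O)$. Both proofs use the elementary inequality
$$\frac u{v-w}\le\frac{u+w}v\qquad(u,w\ge0,\ u+w<v)\tag{3.2}$$
and the following lemma. Let $\mathcal V_R$ be the set of items whose positions are empty in $R$, and let $O_R=O\cap\mathcal V_R$.

**Lemma 3.** *(a) A random assignment $S$ with independent positions satisfies $\operatorname{Var}f(S)\le\mu\,\mathbb Ef(S)$.*

*(b) For fixed $z\le1-\delta$ and $R=R_z$, with probability at least $1-\delta$,*
$$f(O_R\mid R)-5m\mu\ \ge\ (1-z)(a-H(z)).\tag{3.3}$$

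*Proof.* (a) The Efron–Stein inequality [1, Theorem 3.1] bounds the variance by $\sum_k\mathbb E(f(S)-f(S^{-k}))^2$. Each difference lies in $[0,\mu]$. By submodularity, the differences sum to at most $f(S)$.

(b) Let $Y=f(O_R\mid R)$. Write $o_k$ for the item of $O$ in position $k$, if there is one, and $O_{<k}$ for its items in earlier positions. Submodularity gives
$$Y\ge\sum_{o_k\in O}\mathbf 1[k\text{ is empty in }R]\ f(o_k\mid R^{-k}\cup O_{<k}).$$
The indicator is independent of $R^{-k}$. Hence
$$\mathbb EY\ge(1-z)\sum_{o_k\in O}\mathbb Ef(o_k\mid R\cup O_{<k})=(1-z)\,\mathbb Ef(O\mid R)\ge(1-z)(f(O)-H(z)).$$

Both $R$ and $R\cup O_R$ have independent positions, and their expected values are at most $f(O)$ and $2f(O)$. By (a), the standard deviation of $Y$ is at most $3\sqrt{\mu f(O)}$. By Chebyshev's inequality, with probability at least $1-\delta$,
$$\mathbb EY-Y\le3\sqrt{m\mu f(O)}\le\delta^2f(O)+\tfrac94m^3\mu .$$
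Finally, $\delta^2f(O)+(\frac94m^3+5m)\mu\le\delta(\delta f(O)+\kappa\mu)\le(1-z)(f(O)-a)$. □

### 3.2 One noisy duel

---
**Algorithm:** DUEL

Draw $z,z'$ uniformly from $[0,1]$, and $e$ uniformly from $\mathcal V$, independently.
Draw independent assignments $R\sim R_z$ and $R'\sim R_{z'}$.
Present $R\oplus e$ and $R'$.
**return** $\hat g=n\mathbf 1_e$ if the user picks $R\oplus e$, and $\hat g=0$ otherwise.

---

*Proof of Theorem 2 for duels.* A Bradley–Terry user acts as if she added independent noise $\sigma\Gamma$ to each of the two values and picked the larger. Here $\Gamma$ has the Gumbel density $\exp(-v-e^{-v})$. Its logarithmic derivative is at least $-1$, and $\mathbb E\Gamma^2<2$.

Let $W=f(R)+\sigma\Gamma$, and let $\Psi$ be its distribution function, averaged over $z$. The density $\Psi'$ is a mixture of shifted and scaled Gumbel densities. So it is positive, and $\Psi'(v+w)\ge e^{-w/\sigma}\Psi'(v)$ for $w\ge0$. Since $\mu\le\delta\sigma$,
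$$\Psi(v+w)-\Psi(v)\ge(1-\delta)\,w\,\Psi'(v)\qquad(0\le w\le\mu).\tag{3.4}$$

An assignment $A$ beats $R'$ with probability $u(A)=\mathbb E\Psi(f(A)+\sigma\Gamma)$. For $e\in P_k$ define
$$g_e=\mathbb E\big[u(R^{-k}+e)-u(R^{-k})\big]\ge0.$$
The difference $\mathbb E\hat g_e-g_e$ depends only on the position of $e$, which proves (i). Integrating (3.1) gives $\langle g,x\rangle=\mathbb Eu(R_1)-u(\emptyset)\le1$, which proves (ii).

For (iii), note that given $z$, position $k$ is empty with probability $1-z$, independently of $R^{-k}$. Using this, (3.4) and submodularity,
$$g(O)=\mathbb E\Big[\frac1{1-z}\sum_{o\in O_R}\big(\Psi(W+f(o\mid R))-\Psi(W)\big)\Big]\ge(1-\delta)\,\mathbb E\Big[\Psi'(W)\,\frac{f(O_R\mid R)}{1-z}\Big].\tag{3.5}$$

Put $\tau=\delta F+m\sigma$. By Lemma 3(a), $\mathbb E[(W-H(z))^2\mid z]\le\mu F+2\sigma^2$. Also
$$\sqrt{m(\mu F+2\sigma^2)}\le\sqrt{\sigma F}+\sqrt{2m}\,\sigma\le\tau.$$
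By Markov's inequality, $|W-H(z)|\le\tau$ with probability at least $1-\delta$. Let $\mathcal E$ be the event that this holds, that $z\le1-\delta$, and that (3.3) holds. Then $\mathbb P[\mathcal E]\ge1-3\delta$.

We have $F+2\tau+\kappa\mu\le(1+2\delta)(F+\kappa\sigma)\le r(1-\delta)f(O)$. So (3.2) gives $(F+2\tau)/a\le r<1$. On $\mathcal E$, the value $W$ lies in $[-\tau,F+\tau]$, and
$$\frac{f(O_R\mid R)}{1-z}\ge a-\tau-W>0.$$
Let $X=\Psi'(W)(a-\tau-W)$. Because $W$ has density $\Psi'$,
$$\mathbb E[\mathbf 1_{\mathcal E}/X]\le\int_{-\tau}^{F+\tau}\frac{dv}{a-\tau-v}=\ln\frac a{a-F-2\tau}\le\frac1{\varphi(r)} .$$
By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal E}X]\ge\mathbb P[\mathcal E]^2\varphi(r)$. Substituting in (3.5) gives $g(O)\ge(1-\delta)(1-3\delta)^2\varphi(r)$, which implies (iii). □

### 3.3 Exact comparisons

Without noise, $\Psi$ is a step function and (3.4) fails. We instead look for prices at which the user cannot cheaply improve her page. All assignments in this subsection extend a fixed assignment $R$. For $A\subseteq\mathcal V_R$, write
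$$h(A)=f(A\mid R),\qquad s=s(R)=\sum_{e\in\mathcal V_R}x_e\,h(e).$$
We can compare $h$ on assignments contained in $\mathcal V_R$ by comparing their unions with $R$, which are feasible.

We first build a reference set $G$. Starting from $\emptyset$, repeatedly add the item of largest marginal value among all positions that are still empty. Stop after $m$ steps, or when no position is empty. Put $\Delta=h(G)\le m\mu$. The algorithm does not know $\Delta$, but it can test whether $h(A)\ge\Delta$.

---
**Algorithm:** CHEAPEST

**Input:** integer costs $c_e\in[0,C]$ for $e\in\mathcal V_R$

**set** $\mathrm{Tab}_0[b]:=\emptyset$ for $b=0,\dots,KC$.
**for** $i$ **from** $0$ **to** $K-1$, and **for each** $b$:
  **set** $\mathrm{Tab}_{i+1}[b]$ to the best of $\mathrm{Tab}_i[b]$ and all sets $\mathrm{Tab}_i[b']\oplus e$, $e\in\mathcal V_R$, of cost at most $b$.
**return** the cheapest set $A$ with $h(A)\ge\Delta$ among $G$ and the entries of $\mathrm{Tab}_K$.

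---
**Algorithm:** PRICE

**if** $\Delta=0$, **return** $0$.
**set** $\eta:=1/(mK^2)$, $N:=m^4n^2K^3$, and $p_1:=0$.
**for** $j$ **from** $1$ **to** $N$:
  **set** $A_j:=$ CHEAPEST$(\lfloor p_j/\eta\rfloor)$.
  **set** $p_{j+1}$ to the Euclidean projection of $p_j+\eta\mathbf 1_{A_j}$ onto $\mathcal Q=\{p\in\mathbb R_{\ge0}^{\mathcal V_R}:\langle p,x\rangle\le1\}$.
**return** the $p_j$ that maximizes $p_j(A_j)$, extended by zero outside $\mathcal V_R$.

---

Every $p\in\mathcal Q$ has $\|p\|_2\le\|p\|_1\le mn$. Hence $C\le m^2nK^2$, and both algorithms run in polynomial time. Lemma 4 says that if the returned set is expensive, then so is every valuable assignment. Lemma 5 says that PRICE makes the returned set expensive enough.

**Lemma 4.** *Suppose $\Delta>0$ and CHEAPEST returns a set of cost $\beta$. Every assignment $B\subseteq\mathcal V_R$ satisfies*
$$\Delta\,c(B)\ge(1-\delta)\,\beta\,(h(B)-5\Delta).$$

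*Proof.* Assume $\beta>0$, and put $\lambda=\Delta/((1-\delta)\beta)$. Split $B$ into $B_1=\{e\in B:c_e\le\delta\beta\}$ and $B_2=B\setminus B_1$.

*Cheap items.* The value of a table entry never decreases with $i$. So every entry with $b<\beta$ has value less than $\Delta$, since otherwise a cheaper set would be returned. Thus
$$\Phi_i=\max_{b<\beta}\big\{h(\mathrm{Tab}_i[b])-\lambda b\big\}$$
lies in $[0,\Delta)$, and some $i<K$ has $\Phi_{i+1}-\Phi_i\le\Delta/K$. Let $b$ attain $\Phi_i$, and let $S=\mathrm{Tab}_i[b]$. Then $\lambda b\le h(S)<\Delta$, so $b<(1-\delta)\beta$.

Consider $e\in B_1\cap P_k$. We have $b+c_e<\beta$, and $S\oplus e$ is a candidate for $\mathrm{Tab}_{i+1}[b+c_e]$. Therefore
$$\lambda c_e+\Delta/K\ \ge\ h(S\oplus e)-h(S)\ \ge\ h(e\mid S)-\big(h(S)-h(S^{-k})\big).$$
Summing over $B_1$ gives $\sum_{e\in B_1}h(e\mid S)\le\lambda c(B_1)+\Delta+h(S)$. Since $h(B_1)\le h(S)+\sum_{e\in B_1}h(e\mid S)$, we get $h(B_1)\le\lambda c(B_1)+3\Delta$.

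*Expensive items.* Let $e\in B_2$. If $G$ fills the position of $e$, then $h(e\mid G)$ is at most the gain of the greedy step that filled it. These terms sum to at most $\Delta$. Otherwise $e$ was available in all $m$ greedy steps, so $h(e\mid G)\le\delta\Delta\le\lambda c_e$. Hence
$$h(B_2)\le h(G)+\sum_{e\in B_2}h(e\mid G)\le\lambda c(B_2)+2\Delta.$$

Adding the two bounds gives $h(B)\le\lambda c(B)+5\Delta$. □

We use the standard guarantee for projected gradient ascent [18]. If $x_{j+1}$ is the projection of $x_j+\eta v_j$ onto a closed convex set containing $y$, then
$$\sum_j\langle v_j,y-x_j\rangle\le\frac{\|y-x_1\|_2^2}{2\eta}+\frac\eta2\sum_j\|v_j\|_2^2 .\tag{3.6}$$

**Lemma 5.** *The output $p$ of PRICE satisfies $s\,p(B)\ge(1-3\delta)(h(B)-5m\mu)$ for every assignment $B\subseteq\mathcal V_R$.*

*Proof.* We may assume $h(B)>5m\mu$. Then $\Delta>0$ and $s>0$. The vector $p^*_e=h(e)/s$ belongs to $\mathcal Q$, and $p^*(A_j)\ge h(A_j)/s\ge\Delta/s$ for every $j$. By (3.6),
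$$\max_jp_j(A_j)\ \ge\ \frac\Delta s-\frac{m^2n^2}{2\eta N}-\frac{\eta K}2\ =\ \frac\Delta s-\frac\delta K .$$
Let $\beta$ be the integer cost of the maximizing $A_j$ in its own iteration. Rounding loses at most $\eta K=\delta/K$. Each $h(e)$ is at most the first greedy gain, so $s\le K\Delta$. It follows that
$$\eta\beta\ge\Delta/s-2\delta/K\ge(1-2\delta)\Delta/s.$$
Since $p(B)\ge\eta c(B)$, Lemma 4 gives $s\,p(B)\ge(1-\delta)(1-2\delta)(h(B)-5\Delta)$. Finally, $\Delta\le m\mu$. □

*Proof of Theorem 2 for exact comparisons.* Draw $z$ uniformly from $[0,1]$, draw $R\sim R_z$, and let $\hat g$ be the output of PRICE. Put $g=\mathbb E\hat g$. The norm bound, (i) and (ii) are immediate.

Fix $z\le1-\delta$, and let $\mathcal E$ be the event (3.3). On $\mathcal E$, Lemma 5 with $B=O_R$ gives
$$s\,\hat g(O)\ge(1-3\delta)(1-z)(a-H(z))>0.$$
By (3.1), $\mathbb E[s\mid z]=(1-z)H'(z)$, which is therefore positive. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal E}/s\mid z]\ge(1-\delta)^2/\mathbb E[s\mid z]$. Thus
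$$\mathbb E[\hat g(O)\mid z]\ge(1-3\delta)(1-\delta)^2\,\frac{a-H(z)}{H'(z)}.$$
A second application of Cauchy–Schwarz gives
$$\int_0^{1-\delta}\frac{a-H}{H'}\,dz\ \ge\ (1-\delta)^2\Big(\int_0^1\frac{H'}{a-H}\,dz\Big)^{-1}=(1-\delta)^2\varphi(F/a).$$
By (3.2), $F/a\le r$. Hence $g(O)\ge(1-3\delta)(1-\delta)^4\varphi(r)$, which implies (iii). □

## 4 An algorithm for online learning from comparisons

Theorem 2 gives every user the same budget, $\langle g,x\rangle\le1$. If many users were badly served relative to $O$, their combined vector would value $O$ above $x$. A no-regret learner prevents this from persisting. Let $T_0=2m^4n^2K$.

---
**Algorithm:** ORDINALLEARN

**Input:** sets $P_1,\dots,P_K$, accuracy $\varepsilon$, horizon $T\ge T_0$

**set** $x_1$ to the uniform distribution in each position.
**for** $t$ **from** $1$ **to** $T$:
  show $S_t$, filling each position independently according to $x_t$.
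  with probability $T_0/T$, obtain $\hat g_t$ from Theorem 2, and let $x_{t+1}$ be the projection of $x_t+\hat g_t/(m^3n^2)$ onto $\mathcal X$.
  otherwise **set** $x_{t+1}:=x_t$.

---

**Theorem 6.** *In either feedback model, ORDINALLEARN takes time polynomial in $n$ and $1/\varepsilon$ per round, and questions $T_0$ users in expectation. For every sequence of $T\ge T_0$ users, every assignment $O$ and every $q\in[-1,1]$,*
$$M_q(\rho)\ge(1-\varepsilon)\,\alpha_q .$$

The proof establishes one inequality, from which the following lemma yields all the means. The lemma is proved in Appendix A.

**Lemma 7.** *If a random variable $\rho\in(0,1]$ has $\mathbb E\varphi(\rho)\le1$, then $M_q(\rho)\ge\alpha_q$ for all $q\in[-1,1]$. Moreover, $\alpha_1=1-1/e$, $\alpha_0=2^{-\ln2}$ and $\alpha_{-1}=1/2$.*

*Proof of Theorem 6.* Let $g_t$, $F_t$ and $r_t$ be the quantities in Theorem 2 for $f_t$ and $x_t$. Extend $O$ to an assignment $O'$ that fills all positions, and let $y=(1-\delta)\mathbf 1_{O'}+\delta x_1\in\mathcal X$.

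Apply (3.6) to the questioned rounds. Since $\|y-x_1\|_2^2\le2K$, the expectation of its right side is at most $Km^3n^2+T_0/(2m)=\delta T_0$. By Theorem 2(i), $\mathbb E\langle g_t,y-x_t\rangle\le\delta$ for a uniform round $t$. Parts (ii) and (iii) then give
$$\mathbb E\varphi(r_t)\le\frac{1+\delta}{(1-\delta)(1-7\delta)}\le\frac1{1-9\delta}.$$
The function $\ln\frac1{1-r}$ is convex and vanishes at 0, so $\varphi(r/\gamma)\le\gamma\varphi(r)$ for $0<\gamma\le1$. Taking $\gamma=1-9\delta$, we obtain
$$\mathbb E\varphi(\hat\rho_t)\le1,\qquad\text{where }\ \hat\rho_t=\min\Big\{1,\frac{F_t+\kappa\nu_t}{(1-12\delta)f_t(O)}\Big\}.\tag{4.1}$$
By Lemma 7, $M_q(\hat\rho)\ge\alpha_q$.

It remains to pass from expected to realized utility. Condition on $t$ and $x_t$. If $f_t(O)=0$, then $\rho_t=\hat\rho_t=1$. Otherwise let $Z=f_t(S_t)+\kappa\nu_t>0$ and $\bar Z=\mathbb EZ$. We have $Z\ge\kappa\mu_t$, and $\operatorname{Var}Z\le\mu_t\bar Z$ by Lemma 3(a). The identity
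$$\frac{\bar Z}Z-1=\frac{\bar Z-Z}{\bar Z}+\frac{(\bar Z-Z)^2}{\bar ZZ}$$
therefore gives
$$\mathbb E\max\{1,\bar Z/Z\}\le1+\kappa^{-1/2}+\kappa^{-1}\le1+\delta.\tag{4.2}$$
Now $1/\rho_t\le\max\{1,f_t(O)/\bar Z\}\cdot\max\{1,\bar Z/Z\}$, and the first factor is at most $1/((1-12\delta)\hat\rho_t)$. So the conditional harmonic mean of $\rho_t$ is at least $(1-13\delta)\hat\rho_t$. Power means increase with $q$, so the same holds for every conditional $q$-mean with $q\ge-1$. Removing the conditioning gives $M_q(\rho)\ge(1-13\delta)M_q(\hat\rho)\ge(1-\varepsilon)\alpha_q$. □

**The cost of asking.** The expected number of questioned users does not grow with $T$. Even if each of them is counted as having satisfaction zero, the arithmetic mean falls by at most $T_0/T$.

**General matroids.** If exact comparisons of infeasible sets are allowed, the argument applies to any loopless matroid. Treat each element as its own position, so that $K=n$. Let $\mathcal X$ be the matroid polytope restricted to $x\ge\delta/n$, let $x_1=\mathbf 1/n$, and take $O'=O$.

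Lemmas 4 and 5 are unchanged. Now $\mathbb Ef(O_R\mid R)\ge f(O)-H(z)$ and $\mathbb Es\le H'(z)$, so Lemma 3(b) and the proof in §3.3 hold with the factors $1-z$ deleted. Hence (4.1) holds. Randomized pipage rounding [2] needs no access to $f_t$, and turns $x_t$ into an independent set of expected value at least $F_t$. Theorem 6 follows with $f_t(S_t)$ replaced by its expectation given $x_t$.

## 5 Consequences

### 5.1 A single utility function

When all users are the same, partial enumeration removes the slack. For assignments, this gives the guarantee of [13] without infeasible comparisons.

**Corollary 8.** *Using only exact comparisons of assignments, one can find an assignment of expected value at least $(1-1/e-2\varepsilon)\,\mathsf{OPT}$ in time $n^{O(\varepsilon^{-5})}$. If $\mu\le\varepsilon\,\mathsf{OPT}/\kappa$, time polynomial in $n$ and $1/\varepsilon$ suffices.*

*Proof.* For the second claim, run ORDINALLEARN on $T_0$ copies of $f$, return the best $S_t$, and apply Theorem 6 with $q=1$.

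For the first, let $j=\lceil\kappa/\varepsilon\rceil$, and try all assignments with at most $j$ items. If an optimal assignment $O$ is larger, order it greedily. Guess its first $j$ items $B$ and its next item $e^*$. Delete the positions of $B$, every item $e$ with $f(B+e)>f(B+e^*)$, and any position left without items.

The set $O\setminus B$ survives, and every surviving item has $f(e\mid B)\le\mathsf{OPT}/j$. Running the algorithm on $f(\cdot\mid B)$ and adding $B$ gives expected value at least
$$f(B)+(1-\varepsilon)(1-1/e)f(O\mid B)-\varepsilon\,\mathsf{OPT}.$$
Return the best result over all guesses. □

### 5.2 What numerical feedback adds

By Theorems 1(a) and 6, numerical feedback does not improve any constant for capped ratios. For uncapped ratios it does. This follows by rescaling the non-oblivious gradient of [6, 17].

**Proposition 9.** *With value queries on assignments, $\nu_t=\mu_t$ and $T\ge T_0$, a polynomial-time algorithm makes the harmonic mean of the uncapped ratios at least $(1-\varepsilon)(1-1/e)$.*

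*Proof.* Draw $z$ uniformly and $R\sim R_z$, independently of $S_t$ given $x_t$. Let $Z_t=f_t(S_t)+\kappa\mu_t$. For $e\in P_k$ put $v_e=\exp(z-1)f_t(e\mid R^{-k})/Z_t\in[0,1]$. Skip rounds with $f_t\equiv0$, which contribute zero to the mean reciprocal ratio. Run projected gradient ascent with these vectors on the product of the $K$ simplices.

We may assume that $O$ fills all positions. Given $x_t$, (3.1) and submodularity give
$$\mathbb E\langle v,\mathbf 1_O-x_t\rangle\ge\mathbb E\Big[\frac1{Z_t}\Big]\int_0^1e^{z-1}\big(f_t(O)-H-H'\big)\,dz=\mathbb E\Big[\frac{(1-1/e)f_t(O)-F_t}{Z_t}\Big].$$
By (3.6) with the best step size, the left side averages to at most $\sqrt{2Kn/T}\le\delta$. By (4.2), $\mathbb E[F_t/Z_t]\le1+\delta$. Hence $(1-1/e)\,\mathbb E[f_t(O)/Z_t]\le1+2\delta$. □

The proof of Theorem 1(a) with $\theta=1$ does not use the cap, so $1-1/e$ is optimal here for every $q\in[-1,1]$. This completes the table in §1. In particular, the optimal approximation of Nash welfare, up to the slack, is $1-1/e$ with values and $2^{-\ln2}$ with comparisons.

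## 6 Related Work

The assignment model, and the requirement to evaluate only feasible sets, come from Golovin, Krause and Streeter [7]. Wan et al. [14] improved their bandit regret, and Wan and Zhang [15] obtained sublinear $(1-1/e)$-regret for all matroids. These results use numerical rewards and bound total utility. Our benchmark is different, as §2 shows it must be.

The closest ordinal result is [13]. It gives a $(1-1/e-\varepsilon)$-approximation for one function, under matroid and knapsack constraints, in polynomial time for fixed $\varepsilon$. Its oracle compares possibly infeasible sets. It uses thresholds generated by the function itself, and our reference sets $R'$ and $G$ serve a similar purpose. Cohen-Addad et al. [3] study comparisons between feasible solutions for linear objectives, and mention submodular objectives as a further question. Duels as a feedback model are studied by Yue et al. [16]. The loss caused by aggregating ordinal reports is the subject of the literature on distortion; see [4] for proportional fairness and [8] for Bradley–Terry users.

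Several ingredients are borrowed. Giving each user an equal budget, and allowing an additive slack, are familiar from the fair allocation of public goods [5, 9]. Gradients at thinned solutions come from continuous greedy [2] and non-oblivious local search [6, 17]. Keeping the best set for each budget follows Pareto optimization for submodular functions [12]. Raising prices on cheap solutions is the usual method for fractional packing [11]. Our lower bound uses a hidden-set construction in the style of Nemhauser and Wolsey [10].

## 7 Conclusions

Assignments can be learned from the comparisons of arbitrary submodular users. Up to an additive slack, a single algorithm attains the optimal constant for every mean of the users' ratios from harmonic to arithmetic, including $1-1/e$ for the average user. For capped ratios, numerical feedback would not improve these constants.

We have not optimized the polynomials or the slack $\kappa=O(\varepsilon^{-4})$. Our one-duel guarantee needs noise that is large relative to a single item. Whether one *exact* comparison per user can attain the same constants remains open.

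## References

[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

[3] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

[4] S. Ebadian, A. Kahng, D. Peters, and N. Shah. Optimized distortion and proportional fairness in voting. In *EC*, 2022.

[5] B. Fain, K. Munagala, and N. Shah. Fair allocation of indivisible public goods. In *EC*, 2018.

[6] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.

[7] D. Golovin, A. Krause, and M. Streeter. Online learning of assignments that maximize submodular functions. arXiv, August 2009.

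[8] P. Gölz, N. Haghtalab, and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv, 2025.

[9] K. Munagala, Y. Shen, K. Wang, and Z. Wang. Approximate core for committee selection via multilinear extension and market clearing. In *SODA*, 2022.

[10] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

[11] S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20(2), 1995.

[12] C. Qian, J.-C. Shi, Y. Yu, and K. Tang. On subset selection with general cost constraints. In *IJCAI*, 2017.

[13] Submodular maximization with comparison oracle: Continuous greedy without values. arXiv:2612.48037.

[14] Z. Wan, J. Zhang, W. Chen, X. Sun, and Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. In *ICML*, 2023.

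[15] Z. Wan and Z. Zhang. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627.

[16] Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 78(5), 2012.

[17] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## Appendix A: Proofs

*Proof of Lemma 7.* For $\rho<1$, write $\rho=1-e^{-L}$. Then
$$\frac{d_q(\rho)}{\varphi(\rho)}=L\,d_q(1-e^{-L})=Le^{-L}\cdot\frac{d_q(\rho)}{1-\rho}.$$
The last fraction is the average of $v^{q-1}$ over $[\rho,1]$, so it is nonincreasing in $L$. The factor $Le^{-L}$ decreases for $L\ge1$. Thus the supremum over all $L>0$ equals the supremum in (2.1), and $d_q(\rho)\le d_q(\alpha_q)\varphi(\rho)$. This also holds at $\rho=1$. Taking expectations proves the first claim.

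For $q=1$, the supremum in (2.1) is $\sup\theta e^{-\theta}=1/e$, and $d_1(u)=1-u$. For $q=-1$, it is $\sup\theta/(e^\theta-1)=1$, and $d_{-1}(u)=1/u-1$.

For $q=0$, put $u=e^{-\theta}$, so that we maximize $\ln u\,\ln(1-u)$. This function is symmetric about $1/2$, and its derivative has the sign of $(1-u)\ln(1-u)-u\ln u$. The latter vanishes at $0$ and $1/2$ and is strictly concave between them, so it is positive there. The maximum is therefore $\ln^22$, at $\theta=\ln2$. Since $d_0(u)=-\ln u$, we get $\alpha_0=2^{-\ln2}$. □

*Proof of Theorem 1.* We hide an assignment that serves a $\theta$ fraction of the users almost perfectly.

**The instance.** Fix rationals $\theta\in(0,1]$ and $\xi\in(0,\frac12)$. Fix integers $J$ and $D$ such that $\theta J$ is an integer and $D\ge(2/\xi)\ln(1/\xi)$. Let $\ell$ be a large integer with $\xi\ell$ integral. There are $K=(\theta+\xi)J\ell$ positions and $J$ colors. Each position has $D$ items of each color.

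Choose a uniformly random set $\mathcal C$ of $\theta J$ colors, and give each $i\in\mathcal C$ its own block of $\ell$ positions. In each position of that block, independently choose a uniformly random item of color $i$ and call it *special*. The assignment $O$ consists of the special items, together with $\xi\ell$ items of each of the $J$ colors in the remaining positions.

Let $N_i(S)$ count the items of color $i$ in $S$, and let $y_i(S)$ count the special ones among them. Define the reference utility
$$\bar f_i(S)=\min\{1-\xi,\ 1-e^{-N_i(S)/\ell}\}.$$
Let $w(u)=e^{-u}$ on $[0,\xi]$, and continue $w$ along its tangent line on $[\xi,1]$. Then $w$ is positive, decreasing and convex, with $w(u)\le e^{-u}$ and $w(1)\le\xi$. A user of color $i\in\mathcal C$ has utility
$$f^{(i)}(S)=\min\big\{1-\xi,\ 1-e^{-(N_i(S)-y_i(S))/\ell}\,w(y_i(S)/\ell)\big\}.$$
Before truncation, each marginal value is a product of two nonnegative factors, one nonincreasing in the number of special items and one in the number of other items. Truncation preserves monotone submodularity, so $f^{(i)}$ is monotone submodular. Also $f^{(i)}(O)=1-\xi$.

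For $i\notin\mathcal C$, the utility depends on the part of the theorem.

* In part (a), let $f^{(i)}=\bar f_i$.
* In part (b), let $f^{(i)}=\chi\circ\bar f_i$, where $\chi(v)=\min\{2v/\xi,1\}+\xi v$. Since $\chi$ is concave and strictly increasing, this function is monotone submodular and orders sets exactly as $\bar f_i$ does. Since $\bar f_i(O)\ge\xi/2$, we have $f^{(i)}(O)\ge1$, while $f^{(i)}\le1+\xi$ everywhere.

User $t$ has an independent uniform color $i_t$. All singleton values are $O(1/\ell)$, so $\kappa\mu_t\le\xi$ for large $\ell$. Let $\rho_t$ denote the capped ratio in (a) and the uncapped ratio in (b). In both cases $\rho_t\le1+2\xi$ always.

**Queries almost never reveal the special items.** Fix any set $S$, and condition on $\mathcal C$ with $i\in\mathcal C$. If $N_i(S)\ge\ell\ln(1/\xi)$, then $f^{(i)}(S)=\bar f_i(S)=1-\xi$. Otherwise $y_i(S)$ is a sum of $\ell$ independent indicators, with mean at most $\xi\ell/2$. By Hoeffding's inequality, $y_i(S)\le\xi\ell$ except with probability $e^{-\xi^2\ell/2}$. In that case too, $f^{(i)}(S)=\bar f_i(S)$.

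Consider the *reference run*, which uses the same colors and random bits but answers all queries from the functions $\bar f_i$. It is independent of $\mathcal C$ and of the special items. Fix $t$, and choose $c$ so that $cK\le\xi^2\ell/4$. Take a union bound over the sets queried in the reference run and its set $S_t$. With probability $1-o(1)$ as $\ell\to\infty$, the real run equals the reference run and $f_t(S_t)=\bar f_{i_t}(S_t)$ whenever $i_t\in\mathcal C$. The $o(1)$ term does not depend on $t$ or $T$.

**The ratio.** Let $X=N_{i_t}(S_t)/\ell$ in the reference run. Since $i_t$ is independent of $S_t$, we have $\mathbb EX\le K/(J\ell)=\theta+\xi$. The event $i_t\in\mathcal C$ has probability $\theta$ and is independent of $X$. Outside the failure event above, $i_t\in\mathcal C$ implies
$$\rho_t\le\Lambda(X),\qquad\text{where }\ \Lambda(u)=\frac{1-e^{-u}+\xi}{1-\xi}.$$
The function $d_q\circ\Lambda$ is convex, decreasing and bounded on $[0,\infty)$. Moreover, $d_q(\rho_t)\ge d_q(1+2\xi)$ always. Jensen's inequality gives
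$$\mathbb E\,d_q(\rho_t)\ \ge\ \theta\,d_q(\Lambda(\theta+\xi))+(1-\theta)\,d_q(1+2\xi)-o(1).$$
Average over $t$. Some fixed choice of $O$ and of the user sequence satisfies the averaged bound, whose left side is then $d_q(M_q(\rho))$.

As $\ell\to\infty$ and then $\xi\to0$, the right side tends to $\theta\,d_q(1-e^{-\theta})$. By (2.1), we can choose $\theta$, then $\xi$, then $\ell$, so that it exceeds $d_q(\alpha_q+\varepsilon)$. Since $d_q$ is decreasing, $M_q(\rho)\le\alpha_q+\varepsilon$. □
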